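# Weak Teachers Change Compute-Optimal Scaling: A Sharp Law and Algorithms That Attain It

Claude

*Autonomous unpublished manuscript*

## Abstract

Compute-optimal scaling laws describe how to divide a training budget between model size and data when every example passes through the whole model. It has been unclear whether a pipeline of several models, such as distillation, can achieve a better exponent once the teachers are paid for. We settle this question in the standard power-law random-feature model with label noise. We determine, up to constants, the smallest error achievable with $N$ labels, a final model of width $M$, and total compute $C$. Allowing an example's label to influence which features are evaluated on it changes the answer by at most a logarithmic factor. For rough targets, direct training already has the best exponent. For smooth targets, direct training and distillation from larger teachers are both polynomially suboptimal, and distillation from *weaker* teachers attains the optimum. One-pass SGD suffices for the optimal compute exponent. The analysis builds on the representation-based account of weak-to-strong generalization by Xue, Li and Mirzasoleiman.

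## 1 Introduction

Large training runs are planned with scaling laws. A model of size $M$ trained on $N$ examples costs about $C=NM$, and one chooses the pair with the smallest predicted error (Hoffmann et al., 2022). In practice, however, models also learn from other models. Busbridge et al. (2025) find that direct training is generally preferable to distillation when a teacher must be trained for a single student. Rawat et al. (2024) report that a small teacher can speed up the training of a larger model. This leaves a basic question: *what is the best error that a given amount of compute can buy, and can distillation change its exponent?*

There is reason to expect that it cannot. A teacher adds no information to its training set, it consumes part of the budget, and its student may inherit its mistakes.

Existing theory does not decide the matter. In power-law random-feature regression, let $a$ be the decay exponent of the data spectrum and $r$ the smoothness exponent of the target. Lin et al. (2024) derive the compute-optimal law of SGD for $r<a$ and leave the regime $r\ge a$ open. Paquette et al. (2024) derive the law of SGD with noiseless labels and note that other algorithms could change it. Analyses of teacher–student scaling measure error against the number of labels, rather than total compute (Ildiz et al., 2025; Wu et al., 2026). An answer requires a lower bound for all pipelines, together with a pipeline that meets it.

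We obtain both, starting from two ideas of Xue et al. (2025). First, a representation splits into a well-concentrated *principal part* and an isotropic remainder that acts as a ridge penalty. Second, training then acts as a scaled projection, so a strong student inherits only the component $P_{\rm s}(I-P_{\rm w})f$ of a weak teacher's error. We use these ideas to save compute. Narrow models process the many noisy labels, and wide models process only a few noiseless teacher outputs.

For $r>a$, reaching error $\epsilon$ by direct training costs at least $\epsilon^{-1-1/r-1/a}$, whatever the optimizer. We show that the optimal cost is $\epsilon^{-1-2/r}$. The saving approaches a square root when $a$ is near $1$ and $r$ is large. We also determine the full trade-off between training compute and the width of the final model.

## 2 Related Work

The model we study was developed by Maloney et al. (2022), Bordelon et al. (2024), Paquette et al. (2024) and Lin et al. (2024). These works also analyze its approximation error. Defilippis et al. (2024) give rates for ridge regression, and later work improves on SGD through data reuse (Lin et al., 2025) and momentum (Ferbach et al., 2025). Weak-to-strong generalization, including chains of growing models, was introduced by Burns et al. (2023). For random features, Medvedev et al. (2025) and Oliveira and Paquette (2026) study students whose error is about the square of the teacher's. Ildiz et al. (2025) show that surrogate labels do not improve the data exponent of ridgeless regression. Closest to our question, Wu et al. (2026) show that a student can improve on the exponent of a suboptimally tuned teacher, but not on that of an optimally tuned one.

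Compared to Wu et al. (2026), we charge for every stage and compare against the best direct training at the same cost. Compared to work on optimizers, our lower bound for direct training covers all of them. Ruben et al. (2025) show that ensembles do not help at a fixed parameter count on shared data. There is no conflict with our results, since our budget is compute and our narrow models see disjoint data.

Several of our tools are known. The view of a spectral tail as a ridge predates Xue et al. (Bartlett et al., 2020; Jacot et al., 2020). Our algorithm combines residual fitting (Bühlmann and Yu, 2003), averaging over data shards (Zhang et al., 2015), merge-and-reduce trees (Har-Peled and Mazumdar, 2004) and multilevel budgets (Giles, 2008). Charging per observed feature follows Cesa-Bianchi et al. (2011). One lower bound uses the van Trees argument (Gill and Levit, 1995) with a bound on the Fisher trace, as in Barnes et al. (2020).

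## 3 Compute-Optimal Training from a Representation Perspective

We describe the cost model, state the property of random representations that we need, and then give the law.

### 3.1 Counting compute through representations

The convention $C=NM$ charges one unit for evaluating one feature on one example. We keep this price and let the algorithm choose which evaluations to buy. All other arithmetic is free, which only strengthens the lower bounds. Section 5.3 shows that the optimal compute exponent for $r>a$ is also attained when arithmetic is charged.

### 3.2 Preliminaries

**Notation.** Fix $a>1$ and $r>0$. The constants $c$, and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $a$ and $r$.

**Data.** Inputs are $x\sim\mathcal N(0,H)$, where $H=\operatorname{diag}(\lambda_i)_{i\ge1}$ and $\lambda_i=i^{-a}$. Put $\xi_i=x_i/\sqrt{\lambda_i}$. We identify $g\in\ell_2$ with the function $g(x)=\sum_i g_i\xi_i$, so that $\|g\|^2=\mathbb E_x\, g(x)^2$. The target $f$ has independent coordinates $f_i\sim\mathcal N(0,i^{-r-1})$. Labels are $y=f(x)+\varepsilon$ with $\varepsilon\sim\mathcal N(0,1)$. This is the setting of Lin et al. (2024), with their $b$ equal to $r+1$. There are $N$ labeled examples and unlimited unlabeled ones.

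**Models.** Feature $j$ is $\phi_j(x)=\langle s_j,x\rangle$, where $s_1,s_2,\ldots$ are independent standard Gaussian sequences. As a vector, $\phi_j=H^{1/2}s_j$. A *block* of $m$ features has kernel operator $K=\frac1m\sum_j\phi_j\otimes\phi_j$.

**Definition 3.1 (Algorithms).** An *$(N,M,C)$-algorithm* makes at most $C$ adaptive, possibly randomized queries. Each query returns one value $\phi_j(x_n)$ or one available label $y_n$. The algorithm does not see $x_n$ or $s_j$. It may query any features, but its output $\hat f$ must lie in $\operatorname{span}(\phi_1,\ldots,\phi_M)$. It is *label-last* if it evaluates no new feature on an example after reading that example's label.

Answers can be reused for free. Any pipeline whose queries are fixed in advance is label-last after reordering. This includes multi-epoch training, ensembling, scheduled model growth and distillation.

**Evaluation.** The error is $\operatorname{Err}=\mathbb E\|\hat f-f\|^2$. We write $\operatorname{Err}^\star(N,M,C)$ for its infimum over label-last algorithms.

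**Fits.** A *fit at resolution $k$* takes a fresh block and $n$ fresh examples with responses $y_t=g(x_t)+\mathcal N(0,\sigma^2)$. True labels have $\sigma=1$, and teacher outputs have $\sigma=0$. We use two kinds of fit.

- A *least-squares fit* uses $k$ features and $n\ge2k+1$ examples.
- An *SGD fit* uses $m\ge k$ features, with $m=k$ unless stated otherwise, and $n\ge c_0k^a$ examples for a large constant $c_0$. It returns the average of $g_0=0,g_1,\ldots,g_{n-1}$, where

$$g_t=g_{t-1}+\frac{k^a}{nm}\big(y_t-g_{t-1}(x_t)\big)\sum_j\phi_j(x_t)\,\phi_j .$$

### 3.3 Setting: a concentrated principal part and an isotropic remainder

Xue et al. (2025) define decomposability through kernels indexed by examples. We use a constant-factor version indexed by features.

**Definition 3.2 (Decomposable block).** Let $S$ have rows $s_1,\ldots,s_m$. Split $S=[S'\;S'']$ and $H=H'\oplus H''$ after coordinate $h=\lfloor m/16\rfloor$. For a large constant $\kappa=\kappa(a)$, the block is *decomposable* if the following hold.

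(a) **Concentration.** All singular values of $S'/\sqrt m$ lie in $[1/2,3/2]$.

(b) **Isotropy.** All eigenvalues of $G=S''H''S''^\top/m$ lie in $[\kappa^{-1}m^{-a},\kappa m^{-a}]$.

**Lemma 3.3.** A block is decomposable with probability at least $1-5e^{-m/32}$. In that case, for $1\le k\le m$ and $\beta=k^{-a}$,

$$c^{-1}(H+\beta)\preceq K+\beta\preceq c(H+\beta),\qquad \operatorname{tr}K(K+\beta)^{-1}\lesssim k,\qquad \operatorname{tr}K\lesssim1 .$$

Thus a width of $m$ acts as a ridge of size $m^{-a}$. Our SGD results are conditional on all their blocks being decomposable. The main theorem involves no conditioning.

### 3.4 The optimal scaling law

**Intuition.** Error $\epsilon=k^{-r}$ requires learning $k$ coordinates of $f$, which takes $k/\epsilon$ labels. A block of width about $k$ already resolves these coordinates. Its non-principal part, however, adds an error of order $k^{-a}$, which exceeds $\epsilon$ when $r>a$. Direct training removes this error by widening the model, and pays for the extra width on every label. But the error is largely specific to the block, so other blocks can remove it without repeating the work on the labels.

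**Formalization.** Define

$$A(M)=\sum_{i\ge1}i^{-r-1}\min\{1,(i/M)^a\}.$$

Then $A(M)\asymp M^{-\min(a,r)}$ for $r\ne a$, and $A(M)\asymp M^{-a}\log(2M)$ for $r=a$. Let $\bar a=\min(a,2)$.

**Theorem 3.4 (Main result).** For all $a>1$, $r>0$ and positive integers $N,M,C$,

$$\boxed{\ \operatorname{Err}^\star(N,M,C)\ \asymp\ N^{-\frac r{r+1}}+A(M)+C^{-\frac r{r+2}}+M^{\bar a-2}C^{1-\bar a}\ }\tag{1}$$

The upper bound is attained with non-adaptive queries. For algorithms that are not label-last, the lower bound holds with the third term replaced by $(C\log^2(2C))^{-r/(r+2)}$.

The proof is in App. A.

**Compute is spent on two things.** The first two terms are the usual data and size limits. The third is the cost of learning the target: each query supplies at most one unit of Fisher information in total over all coordinates. The fourth is the cost of learning the final model's own features: a feature that is rarely evaluated remains partly unknown. This term matters only when $a<2$.

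## 4 A Case Study on Distillation

We now use the law to decide when distillation improves on direct training.

### 4.1 A general condition

Call an algorithm *full-width* if it evaluates at least $M$ features on every labeled example that it queries. This covers direct training with any optimizer, any number of epochs and any use of unlabeled data. It also covers distillation from directly trained teachers that are at least as wide as the student.

**Theorem 4.1 (When weak teachers help).**

1. If $r\le a$, one least-squares fit attains the optimal error $C^{-r/(r+2)}$, up to a logarithmic factor when $r=a$.
2. If $r>a$, every full-width algorithm with $\operatorname{Err}\le\epsilon\le1/2$ needs $C\gtrsim\epsilon^{-1-1/r-1/a}$.
3. If $r>a$, the least compute with which a label-last algorithm reaches error $O(\epsilon)$ is of order $\epsilon^{-1-2/r}$. At the smallest possible width, $M\asymp\epsilon^{-1/a}$, it is of order $\epsilon^{-1-2/r}+\epsilon^{-2/a}$.

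The proof is in App. B.1.

*Remark.* Both costs in part 3 are polynomially smaller than the bound in part 2. Hence the compute exponent of direct training can be improved exactly when $r>a$. Any improvement must pass labeled examples through fewer features than the final model has. For $r>a$, labels, width and compute can be optimal simultaneously if and only if $2/a\le1+2/r$.

### 4.2 Instantiation with one teacher and one student

The ordinary weak-to-strong pipeline already crosses the full-width barrier.

**Example 4.2.** Let $a<r<2a$, let $k$ be large, and put $\epsilon=k^{-r}$. The teacher is an SGD fit on $\lceil k^{r+1}\rceil$ labels, with width and resolution $m=\lceil k^{(r+a)/(2a)}\rceil$. The student is an SGD fit of width $M=\lceil k^{r+1-a}\rceil$ and resolution $k$. It is trained on $\lceil c_0\max(k^a,M)\rceil$ teacher outputs.

**Theorem 4.3.** Both blocks in Example 4.2 are decomposable with probability $1-e^{-\Omega(k)}$. Conditionally on this event, the student has $\operatorname{Err}\lesssim\epsilon$. The two stages together use $O\big(\epsilon^{-1-\frac3{2r}-\frac1{2a}}\big)$ queries and arithmetic operations.

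This exponent lies halfway between the full-width barrier and the optimum.

### 4.3 A closer look at the inherited error

Given its features, each fit acts in expectation as a scaled projection, $P_{\rm w}$ or $P_{\rm s}$. The teacher is narrower than $\epsilon^{-1/a}$, so it cannot reach error $\epsilon$ itself. The student inherits only $P_{\rm s}(I-P_{\rm w})f$ from its bias, and

$$\|P_{\rm s}(I-P_{\rm w})f\|^2\le\|P_{\rm s}(I-P_{\rm w})P_{\rm s}\|_{\rm op}\;\langle f,(I-P_{\rm w})f\rangle .\tag{2}$$

The first factor is the label-free metric of Xue et al. (2025). Decomposability bounds it by the ratio of the two effective ridges, $(k/m)^a$. The second factor has mean $O(m^{-a})$, so the product has mean $O(\epsilon)$. App. B.2 gives the details.

## 5 Widening a Model Without Labels

To reach the optimum, the models that see labels must be as narrow as $k$. We use many such teachers and merge them on unlabeled data.

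### 5.1 Removing the error that teachers share

Independent teachers share the bias $Df$, where $D=\mathbb E(I-P)$. Averaging cannot remove it. A second block fitted to the first block's residual learns $P_2(I-P_1)f$, the same operator as in (2), now used as a correction. The remaining bias is $D^2f$.

Let $p=\lfloor r/(2a)\rfloor+1$. A *chain* is the sum of $p$ successive fits with the same parameters. Each fit uses fresh features and examples, and its responses have the earlier fits' predictions subtracted. Since $2pa>r$, a chain at resolution $k$ has squared bias $O(k^{-r})$.

### 5.2 A tree of teachers

Let $r>a$, and set

$$L=\lfloor\log_2k^{r-a}\rfloor,\qquad m_\ell=\big\lceil(k^r/2^\ell)^{1/a}\big\rceil .$$

Choose a stopping depth $\ell_0\in\{0,\ldots,L\}$. Train the nodes of a binary tree from the leaves upward.

1. Each of the $2^L$ leaves is a chain at resolution $m_L\asymp k$, with $\lceil3m_L^{a+1}\rceil$ labeled examples per fit.
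2. A node at depth $\ell\in[\ell_0,L)$ takes the average of its two children as its teacher. It trains $t_\ell=(\ell-\ell_0+1)^2$ independent chains at resolution $m_\ell$ on that teacher's outputs, and averages them. Each fit uses the smallest permitted number of examples.
3. The output is the average of the nodes at depth $\ell_0$.

Only the leaves see labels. Resolution increases at each step up the tree, while the number of nodes halves. The repetitions $t_\ell$ prevent a constant factor from being lost at every level. If width is unconstrained, the leaves alone attain the optimal compute exponent. Distillation then reduces the width, at the optimal price in compute.

### 5.3 Results with SGD

With least-squares fits, the tree attains (1). With SGD fits, arithmetic is proportional to the number of queries.

**Theorem 5.1.** Let $r>a$, let $k$ be large, and put $\epsilon=k^{-r}$. Run the tree with SGD fits, taking $\ell_0$ to be the smallest depth with $m_{\ell_0}\le2k^2$. All blocks are decomposable with probability $1-e^{-\Omega(k)}$. Conditionally on this event, $\operatorname{Err}\lesssim\epsilon$. The algorithm uses $O(\epsilon^{-1-1/r})$ labels and $O(\epsilon^{-1-2/r})$ queries and arithmetic operations. Its output has the optimal width $O(\epsilon^{-1/a})$ if $r\le2a$, and width $O(\epsilon^{-1+2(a-1)/r})$ otherwise.

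The proof is in App. B.3.

## 6 Conclusion

We determined the optimal scaling law in labels, width and compute for noisy power-law random-feature regression. Direct training has the optimal compute exponent exactly when $r\le a$. Beyond that threshold, weak teachers give a polynomial saving.

The results assume Gaussian linear features, constant label noise, known exponents, and final features fixed in advance. The full law counts queries. When arithmetic is also charged and $r>2a$, we attain the optimal compute but do not determine its trade-off with width.

## References

- Barnes, Han, Özgür (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*.
- Bartlett, Long, Lugosi, Tsigler (2020). Benign overfitting in linear regression. *PNAS*.
- Bordelon, Atanasov, Pehlevan (2024). A dynamical model of neural scaling laws. *ICML*.
- Bühlmann, Yu (2003). Boosting with the $L_2$ loss. *JASA*.
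- Burns et al. (2023). Weak-to-strong generalization. arXiv:2312.09390.
- Busbridge et al. (2025). Distillation scaling laws. *ICML*.
- Cesa-Bianchi, Shalev-Shwartz, Shamir (2011). Efficient learning with partially observed attributes. *JMLR*.
- Defilippis, Loureiro, Misiakiewicz (2024). Dimension-free deterministic equivalents and scaling laws for random feature regression. *NeurIPS*.
- Ferbach et al. (2025). Dimension-adapted momentum outscales SGD.
- Giles (2008). Multilevel Monte Carlo path simulation. *Operations Research*.
- Gill, Levit (1995). Applications of the van Trees inequality. *Bernoulli*.
- Har-Peled, Mazumdar (2004). On coresets for $k$-means and $k$-median clustering. *STOC*.
- Hoffmann et al. (2022). Training compute-optimal large language models. arXiv:2203.15556.
- Ildiz et al. (2025). High-dimensional analysis of knowledge distillation. *ICLR*.
- Jacot et al. (2020). Implicit regularization of random feature models. *ICML*.
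- Lin, Wu, Kakade, Bartlett, Lee (2024). Scaling laws in linear regression: compute, parameters, and data. arXiv:2406.08466.
- Lin, Wu, Bartlett (2025). Improved scaling laws in linear regression via data reuse.
- Maloney, Roberts, Sully (2022). A solvable model of neural scaling laws.
- Medvedev et al. (2025). Weak-to-strong generalization even in random feature networks, provably. *ICML*.
- Oliveira, Paquette (2026). Quadratic weak-to-strong generalization in random feature networks via random matrix theory. arXiv:2610.09044.
- Paquette, Paquette, Xiao, Pennington (2024). 4+3 phases of compute-optimal neural scaling laws. arXiv:2405.15074.
- Rawat et al. (2024). A little help goes a long way: efficient LLM training by leveraging small LMs.
- Ruben, Tong, Chaudhry, Pehlevan (2025). No free lunch from random feature ensembles. *ICML*.
- Wainwright (2019). *High-Dimensional Statistics*. Cambridge University Press.
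- Wu, Chen, Misiakiewicz, Mondelli (2026). Improved scaling laws via weak-to-strong generalization in random feature ridge regression. arXiv:2603.05691.
- Xue, Li, Mirzasoleiman (2025). Representations shape weak-to-strong generalization. *ICML*; arXiv:2502.00620.
- Zhang, Duchi, Wainwright (2015). Divide and conquer kernel ridge regression. *JMLR*.

## Appendix A: Main Analysis

### A.1 Notation and standard facts

Let $e_i$ be the coordinate vectors of $\ell_2$. Comparison with integrals gives

$$\sum_i\frac{\lambda_i}{\lambda_i+k^{-a}}\lesssim k,\qquad \sum_i i^{-r-1}\min\{1,(i/k)^q\}\lesssim k^{-r}\quad\text{for fixed }q>r.\tag{3}$$

For a standard Gaussian $u\times v$ matrix $Z$, we use two bounds (Wainwright, 2019, Theorem 6.1).

**(G1)** If $u\ge v$, all singular values of $Z$ are within $\sqrt v+t$ of $\sqrt u$, with probability at least $1-2e^{-t^2/2}$.

**(G2)** For $\Lambda\succeq0$, we have $\|Z\Lambda^{1/2}\|_{\rm op}\le(\sqrt u+t)\|\Lambda\|_{\rm op}^{1/2}+(\operatorname{tr}\Lambda)^{1/2}$ with probability at least $1-e^{-t^2/2}$. For diagonal $\Lambda$, this extends to $v=\infty$ by monotonicity.

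We also use the following fact, which follows by induction on the queries.

**(G3)** Suppose linear measurements of Gaussian variables are chosen adaptively. The density of the answers, and the conditional law given them, have the same form as for those measurements fixed in advance.

Finally, given $f$, the labeled examples not yet queried are i.i.d. and independent of the past. We may therefore assume that an algorithm first queries them in the order $1,2,\ldots$.

### A.2 Proof of Lemma 3.3

Condition (a) follows from (G1) with $t=\sqrt m/4$. Since $h+1\ge m/16$, we have $\|H''\|_{\rm op}\lesssim m^{-a}$ and $\operatorname{tr}H''\lesssim m^{1-a}$. Then (G2) with $t=\sqrt m$ gives the upper bound in (b). For the lower bound, keep only the columns $m<i\le17m$. By (G1) with $t=\sqrt m$, their smallest singular value is at least $2\sqrt m$, so $G\succeq4(17m)^{-a}I$. The failure probabilities sum to at most $5e^{-m/32}$.

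Now split $g=(g',g'')$. By (a) and (b), the quantity $\langle g,Kg\rangle^{1/2}=\|SH^{1/2}g\|/\sqrt m$ satisfies

$$\tfrac12\|H'^{1/2}g'\|-\sqrt\kappa\, m^{-a/2}\|g\|\ \le\ \langle g,Kg\rangle^{1/2}\ \le\ \tfrac32\|H'^{1/2}g'\|+\sqrt\kappa\, m^{-a/2}\|g\| .$$

Together with $\|H''\|_{\rm op}\lesssim m^{-a}\le\beta$, this proves the two-sided comparison.

Next, $K_{ii}\le\frac94\lambda_i$ for $i\le h$, and $\sum_{i>h}K_{ii}=\operatorname{tr}G\le\kappa m^{1-a}$. Hence $\operatorname{tr}K\lesssim1$. By (3),

$$\operatorname{tr}K(K+\beta)^{-1}\lesssim\sum_i\frac{K_{ii}}{\lambda_i+\beta}\lesssim k+m^{1-a}k^a\lesssim k.\qquad\square$$

### A.3 The error of one fit

For SGD fits, the block is drawn conditionally on being decomposable. Different blocks remain independent.

**Lemma A.1.** Consider a fit at resolution $k$, and put $\beta=k^{-a}$. There is an operator $0\preceq P\preceq I$, which is a function of $K$, with the following properties.

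(a) For fixed $g$ and fixed features, the output satisfies $\mathbb E\hat g=Pg$ and

$$\mathbb E\|\hat g-Pg\|^2\lesssim\frac kn\big(\sigma^2+\langle g,(I-P)g\rangle\big).$$

(b) We have $I-P\preceq2\beta(K+\beta)^{-1}$. The operator $D=\mathbb E(I-P)$ is diagonal, with $0\le D_{ii}\le\min\{1,c(i/k)^a\}$. In particular, $\mathbb E\langle f,Df\rangle\lesssim A(k)$.

(c) For SGD, $P\preceq2K(K+\beta)^{-1}$. Given the features, $\operatorname{Cov}(\hat g)\preceq\frac cn(\sigma^2+\|g\|^2)I$.

*Proof.* **Least squares.** Let $P$ project onto the span of the block. The response is $(Pg)(x)$ plus a Gaussian term that is independent of the feature values and has variance $\sigma^2+\|(I-P)g\|^2$. The fit is therefore unbiased for $Pg$. By the inverse-Wishart mean, its variance is this quantity times $k/(n-k-1)\le3k/n$. Also, $I-P\preceq\beta(K+\beta)^{-1}$.

**SGD.** Put $\gamma=k^a/n$ and $B=I-\gamma K$. Choose $c_0$ so that $\gamma\operatorname{tr}K\le1/4$. The residual $\rho_t=g-g_t$ satisfies

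$$\rho_t=B^tg-\sum_{u=1}^t\gamma KB^{t-u}\eta_u,\qquad \eta_u=\big(y_u-g_{u-1}(x_u)\big)\xi^{(u)}-\rho_{u-1},$$

where $\xi^{(u)}$ is the whitened $u$-th input. The $\eta_u$ are martingale differences. Their conditional covariance is

$$(\sigma^2+\|\rho_{u-1}\|^2)I+\rho_{u-1}\otimes\rho_{u-1}\preceq(\sigma^2+2\|\rho_{u-1}\|^2)I .$$

Thus $\mathbb E\hat g=Pg$ with $I-P=\frac1n\sum_{t<n}B^t$. On an eigenvector of $K$ with eigenvalue $\mu$, the operator $I-P$ is at most $\min(1,\beta/\mu)$. Both $P$ and $I-B^n$ are at most $\min(1,\mu/\beta)$. This gives the stated operator bounds.

Let $R=\frac1n\sum_{t<n}\mathbb E\|\rho_t\|^2$. Since $\sum_{j\ge0}\gamma^2\operatorname{tr}(K^2B^{2j})\le\gamma\operatorname{tr}K$ and $B^{2t}\preceq B^t$,

$$R\le\langle g,(I-P)g\rangle+\tfrac14(\sigma^2+2R).$$

Hence $\sigma^2+2R\le2\sigma^2+4\langle g,(I-P)g\rangle$. Summing the recursion gives $\hat g-Pg=\frac1n\sum_{u=1}^{n-1}(I-B^{n-u})\eta_u$. Therefore

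$$\operatorname{Cov}(\hat g)\preceq\frac{\sigma^2+2R}{n}(I-B^n)^2\preceq\frac{2(\sigma^2+2R)}n\,K(K+\beta)^{-1}.$$

This proves (c). Taking the trace and applying Lemma 3.3 proves (a).

**The operator $D$.** Changing the sign of one column of $S$ preserves its law and preserves decomposability. It conjugates $P$ by a coordinate reflection, so $D$ is diagonal. On a decomposable block, $I-P\preceq c\beta(H+\beta)^{-1}$, whose $i$-th diagonal entry is at most $c(i/k)^a$. For least squares, the remaining blocks contribute at most $5e^{-k/32}\lesssim k^{-a}$. $\square$

### A.4 Propagation of errors through the tree

**Lemma A.2.** For fixed $g$, the output $\hat g$ of a chain satisfies

$$\mathbb E\hat g=(I-D^p)g,\qquad \mathbb E\|\hat g-g\|^2\lesssim\langle g,Dg\rangle+\sigma^2k/n .$$

*Proof.* Let $\rho_j$ be $g$ minus the first $j$ fits. Fit $j$ has target $\rho_{j-1}$ and uses fresh randomness. Lemma A.1, with $(I-P)^2\preceq I-P$ and $k\le n$, gives

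$$\mathbb E[\rho_j\mid\rho_{j-1}]=D\rho_{j-1},\qquad \mathbb E\big[\|\rho_j\|^2\mid\rho_{j-1}\big]\lesssim\langle\rho_{j-1},D\rho_{j-1}\rangle+\sigma^2k/n .$$

Iterate $p$ times, using $D\preceq I$ for $j\ge2$. $\square$

**Lemma A.3.** Let $r>a$ and $\epsilon=k^{-r}$. For either kind of fit and every $\ell_0$, the tree has $\operatorname{Err}\lesssim\epsilon$.

*Proof.* Let $D_\ell$ be the operator $D$ at resolution $m_\ell$. By Lemma A.2, a node at depth $\ell$ has conditional mean

$$\mu_\ell=\prod_{j=\ell}^L(I-D_j^p)\,f$$

given $f$. All factors are diagonal with entries in $[0,1]$. Also, $m_j\ge2^{(L-j)/a}k$. Hence $|\mu_{\ell,i}|\le|f_i|$, and

$$|f_i-\mu_{\ell,i}|\le\min\Big\{1,\sum_j(D_j)_{ii}^p\Big\}|f_i|\lesssim\min\{1,(i/k)^{ap}\}\,|f_i| .$$

Since $2ap>r$, (3) gives $\mathbb E\|f-\mu_{\ell_0}\|^2\lesssim\epsilon$.

Let $v_\ell$ be the mean squared distance of a depth-$\ell$ node from $\mu_\ell$. We have $A(m_\ell)\lesssim m_\ell^{-a}\le2^\ell\epsilon$. At the leaves, Lemma A.2 therefore gives $v_L\lesssim2^L\epsilon$.

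The two children of a node are independent given $f$. Their average $g$ thus satisfies

$$\mathbb E\|g-\mu_{\ell+1}\|^2=v_{\ell+1}/2,\qquad \mathbb E\langle g,D_\ell g\rangle\le cA(m_\ell)+v_{\ell+1}/2 .$$

Given $g$, the node has mean $(I-D_\ell^p)g$ and variance at most $c\langle g,D_\ell g\rangle/t_\ell$. Since $I-D_\ell^p$ is a contraction, the law of total variance yields

$$\frac{v_\ell}{2^\ell}\le\Big(1+\frac c{t_\ell}\Big)\frac{v_{\ell+1}}{2^{\ell+1}}+\frac{c\,\epsilon}{t_\ell}.$$

As $\sum_\ell1/t_\ell\le\pi^2/6$, we obtain $v_{\ell_0}/2^{\ell_0}\lesssim\epsilon$. This is the variance of the final average. $\square$

### A.5 Proof of Theorem 3.4: upper bound

Let $\Psi$ denote the right side of (1). Dividing all budgets by a constant changes $\Psi$ by at most a constant factor. If some budget is bounded, or if $\Psi\ge1$, then $\hat f=0$ suffices. It is thus enough to use budgets $O(N)$, $O(M)$ and $O(C)$ when $\Psi<1$.

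Set $k=\lceil\Psi^{-1/r}\rceil$ and $\epsilon=k^{-r}\asymp\Psi$. Then

$$k^{r+1}\lesssim N,\qquad k^{r+2}\lesssim C,\qquad A(M)\lesssim\epsilon .$$

All fits below are least-squares fits. The features that appear in the output receive the first indices.

**Case $r<a$.** Use one fit of width $k\lesssim M$ with $\lceil3k^{r+1}\rceil$ labels. Lemma A.1 gives error $O(A(k)+k^{-r})=O(\epsilon)$.

**Case $r=a$.** Put $J=\lceil\log(2k)\rceil$. Let $g$ be the average of $J$ independent fits of width $k$, each with $n=2k+1+\lceil k^{r+1}/J\rceil$ labels. Its squared bias is $\mathbb E\|Df\|^2\lesssim\epsilon$ by (3). Its variance is $O((A(k)+k/n)/J)=O(\epsilon)$.

Fit a block of width $m=\min(M,Jk)$ to $2m+1$ outputs of $g$. By Lemma A.1, its error is $O(A(m)+\mathbb E\|g-f\|^2)=O(\epsilon)$. The procedure uses $O(k^{r+1})$ labels and $O(k^{r+2}+J^2k^2)=O(C)$ queries.

**Case $r>a$.** Use the tree. Let $\ell_0$ be the largest $\ell\le L$ with $2^\ell m_\ell\le M$, or $0$ if there is none. Since $m_0\asymp\epsilon^{-1/a}\lesssim M$, the output has width $p2^{\ell_0}m_{\ell_0}\lesssim M$. Its error is $O(\epsilon)$ by Lemma A.3.

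The leaves use $O(2^Lk^{a+1})=O(k^{r+1})$ labels and $O(k^{r+2})$ queries. If $\ell_0=L$, we are done. Otherwise, a node at depth $\ell<L$ uses $O(t_\ell m_\ell)$ examples and evaluates $O(t_{\ell+1}m_\ell)$ features on each. Depth $\ell$ therefore costs

$$O\big((\ell-\ell_0+2)^4\,2^\ell m_\ell^2\big)=O\big((\ell-\ell_0+2)^4\,m_\ell^{2-a}/\epsilon\big).\tag{4}$$

If $a\ge2$, these costs sum to $O((L+2)^5/\epsilon)=O(k^{r+2})$.

If $a<2$, then $m_\ell^{2-a}$ decays geometrically in $\ell$, and the sum is $O(2^{\ell_0}m_{\ell_0}^2)$. The choice of $\ell_0<L$ gives $M\asymp2^{\ell_0}m_{\ell_0}\asymp m_{\ell_0}^{1-a}/\epsilon$. Hence the cost is at most a constant times

$$M(M\epsilon)^{-1/(a-1)}=(M^{a-2}/\epsilon)^{1/(a-1)}\lesssim C,$$

where the last step uses $M^{a-2}C^{1-a}\lesssim\epsilon$. $\square$

### A.6 Proof of Theorem 3.4: lower bound

We bound the error by each of the four terms in turn. Fix the algorithm's internal randomness and assume that its error is finite. Only the third bound uses the label-last condition.

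**The data term.** Reveal all labeled examples and all $f_i$ with $i>k$. The features and unlabeled inputs give no further information about $f$. The posterior covariance of $f_{\le k}$ is

$$\Big(\operatorname{diag}(i^{r+1})_{i\le k}+\sum_{n\le N}\xi^{(n)}_{\le k}\xi^{(n)\top}_{\le k}\Big)^{-1}.$$

By convexity of $X\mapsto\operatorname{tr}X^{-1}$, its expected trace is at least $k/(k^{r+1}+N)$. Taking $k=\lceil N^{1/(r+1)}\rceil$ gives $\operatorname{Err}\gtrsim N^{-r/(r+1)}$.

**The width term.** Let $\Pi$ project onto $\operatorname{span}(\phi_1,\ldots,\phi_M)$. Then

$$\operatorname{Err}\ge\sum_i i^{-r-1}\,\mathbb E\|(I-\Pi)e_i\|^2 .$$

Since $\Pi$ has rank $M$, this is at least $\sum_{i>M}i^{-r-1}\gtrsim M^{-r}$. That handles bounded $M$. It also handles the terms of $A(M)$ with $i>h=\lfloor M/16\rfloor$.

For large $M$, the block is decomposable with probability at least $1/2$. On that event, let $g=\sum_jw_j\phi_j$ and $i\le h$. Concentration gives $g_i^2\le\frac94\lambda_iM\|w\|^2$. Isotropy gives $\sum_{l>h}g_l^2\ge\kappa^{-1}M^{1-a}\|w\|^2$. Therefore

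$$\|g-e_i\|^2\ge(1-g_i)^2+\frac4{9\kappa}(i/M)^ag_i^2\gtrsim(i/M)^a .$$

Summing over $i\le h$ completes the proof that $\operatorname{Err}\gtrsim A(M)$.

**The cost of learning the target.** Reveal the features and condition on them. We may assume that the algorithm makes exactly $C$ queries and repeats none.

Let $Q_n$ project onto the span of the features evaluated on example $n$. The answers determine $u_n=Q_n\xi^{(n)}$. Let $\mathcal L$ be the set of examples whose labels were read. For $n\in\mathcal L$, put

$$v_n=1+\|(I-Q_n)f\|^2,\qquad \omega_n=\big(y_n-\langle f,u_n\rangle\big)/v_n .$$

By (G3), the vector $z$ of answers has density

$$q(z\mid f)=q_0(z)\prod_{n\in\mathcal L}\mathcal N\big(y_n;\langle f,u_n\rangle,v_n\big),$$

where $q_0$ does not depend on $f$. Its score is

$$\nabla_f\log q=\sum_{n\in\mathcal L}Z_n,\qquad Z_n=\omega_nu_n+(\omega_n^2-1/v_n)(I-Q_n)f .$$

The two summands of $Z_n$ are orthogonal.

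Consider the same expressions after each query, with $Z_n=0$ until $y_n$ is read. Each increment of the total score is the score of one conditional Gaussian density, so it has conditional mean zero. It changes only one $Z_n$, whose index is known before the query. Orthogonality of martingale increments gives

$$\mathcal I:=\mathbb E\|\nabla_f\log q\|^2=\mathbb E\sum_{n\in\mathcal L}\|Z_n\|^2 .$$

An evaluation at step $t$ adds $\zeta_t^2$ to one $\|u_n\|^2$. Here $\zeta_t=d_t(x_n)$, and $d_t$ is the new unit direction added to the range of $Q_n$.

*Label-last algorithms.* Each $\zeta_t$ is conditionally standard normal. When $y_n$ is read, $\omega_n$ is conditionally $\mathcal N(0,1/v_n)$. The conditional mean of $\|Z_n\|^2$ is then

$$\|u_n\|^2/v_n+2(v_n-1)/v_n^2\le\|u_n\|^2+1 .$$

Hence $\mathcal I\le C$.

*Arbitrary algorithms.* After $y_n$ is read, $\omega_n$ is the conditional mean of $\varepsilon_n$ given $f$ and the answers so far. Only the first $\min(N,C)$ labeled examples are queried. Let $W$ be the maximum over time of the conditional mean of $\max_{n\le\min(N,C)}|\varepsilon_n|$. Then $|\omega_n|\le W$ at all times, and Doob's inequality gives $\mathbb E[W^4\mid f]\lesssim\log^2(2C)$.

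Each $\zeta_t$ is conditionally Gaussian with variance at most $1$. Its conditional mean is $0$ or $\langle d_t,f\rangle\omega_n$. Thus $\mathbb E[\zeta_t^4\mid f]\lesssim1+\|f\|^4\log^2(2C)$. We also have

$$\sum_{n\in\mathcal L}\|Z_n\|^2\le W^2\sum_t\zeta_t^2+C(W^2+1)^2\|f\|^2 .$$

Cauchy–Schwarz now gives $\mathcal I\lesssim C\log^2(2C)$. The same bounds hold at intermediate times, which justifies the square integrability used above.

*From information to error.* The density $q$ is smooth in $f_i$ and bounded by $q_0(z)$. Integration by parts against the Gaussian prior gives

$$\mathbb E\big[(\hat f_i-f_i)(\partial_i\log q-i^{r+1}f_i)\big]=1 .$$

The score has mean zero given $f$. Writing $\mathcal I_i=\mathbb E(\partial_i\log q)^2$, Cauchy–Schwarz yields $\mathbb E(\hat f_i-f_i)^2\ge(\mathcal I_i+i^{r+1})^{-1}$. Summing over $i\le k$,

$$\operatorname{Err}\ge\frac{k^2}{\mathcal I+k^{r+2}} .$$

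Choose $k^{r+2}\asymp C$ in the label-last case and $k^{r+2}\asymp C\log^2(2C)$ in general. This gives the third term.

**The cost of learning the features.** If $a\ge2$ or $M>C$, the fourth term is at most $1/C$ and is dominated by the third. Assume that $a<2$, $M\le C$ and $\operatorname{Err}\le1/4$.

Now reveal $f$, all inputs and all labels, but not the features. Write $\hat f=\sum_{j\le M}w_j\phi_j$, and let $n_j$ be the number of evaluations of feature $j$. Each evaluation is one linear measurement of $s_j$. By (G3), the $s_j$ are conditionally independent Gaussians with covariances $I-\Gamma_j$, where $\Gamma_j$ is a projection of rank at most $n_j$. The conditional variance of $\hat f$ is therefore

$$\sum_jw_j^2\operatorname{tr}H(I-\Gamma_j)\ \ge\ \sum_jw_j^2\sum_{i>n_j}\lambda_i\ \ge\ \frac X{a-1},\qquad X:=\sum_jw_j^2(n_j+1)^{1-a}.$$

Hence $\operatorname{Err}\gtrsim\mathbb EX$.

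Put $Y=\sum_{j\le M}s_{j1}^2(n_j+1)^{a-1}$. Since $\hat f_1=\sum_jw_js_{j1}$, Cauchy–Schwarz gives $|\hat f_1|\le\sqrt{XY}$. On the other hand,

$$\mathbb E|\hat f_1|\ge\mathbb E|f_1|-\sqrt{\operatorname{Err}}\ge\sqrt{2/\pi}-\tfrac12>\tfrac14 .$$

Thus $\mathbb EX\cdot\mathbb EY\ge1/16$. By Hölder's and Jensen's inequalities,

$$\mathbb EY\le(C+M)^{a-1}\Big(\mathbb E\sum_{j\le M}|s_{j1}|^{2/(2-a)}\Big)^{2-a}\lesssim C^{a-1}M^{2-a}.$$

It follows that $\operatorname{Err}\gtrsim M^{a-2}C^{1-a}$. $\square$

## Appendix B: Additional Analysis

### B.1 Proof of Theorem 4.1

For part 1, take $k\asymp C^{1/(r+2)}$ features and $n\asymp k^{r+1}$ labels. Lemma A.1 gives error $O(A(k)+k^{-r})$.

For part 2, a full-width algorithm queries at most $C/M$ labeled examples. It must query at least one, since $\mathbb E\|f\|^2>1/2$. By App. A.1, these may be taken to be the first examples, so the data bound applies with $N=\lfloor C/M\rfloor$. It gives $C/M\gtrsim\epsilon^{-1-1/r}$. The width bound gives $M\gtrsim\epsilon^{-1/a}$. Multiplying proves the claim.

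Part 3 follows from (1). When $a<2$ and $M\asymp\epsilon^{-1/a}$, the fourth term is $O(\epsilon)$ exactly when $C\gtrsim\epsilon^{-2/a}$. When $a\ge2$, this requirement is implied by $C\gtrsim\epsilon^{-1-2/r}$. $\square$

### B.2 Proof of Theorem 4.3

Let $g$ be the teacher, and let $n$ and $n'$ be the teacher's and student's sample sizes. Let $K$ be the student's kernel operator. Put $\beta=k^{-a}$ and $\beta_{\rm w}=m^{-a}$. We have $k\le m\le M$, and $n\ge c_0m^a$ for large $k$. Lemma 3.3 gives the probability claim. Decompose

$$f-\hat f=(I-P_{\rm s})f+P_{\rm s}(I-P_{\rm w})f-P_{\rm s}(g-P_{\rm w}f)-(\hat f-P_{\rm s}g).$$

We show that each term has mean square $O(\epsilon)$.

**The student's bias.** Put $u=(H+\beta)^{-1}f$ and $z=(H-K)u$. Then $(K+\beta)^{-1}f=u+(K+\beta)^{-1}z$. Since $P_{\rm s}$ is a function of $K$, Lemmas A.1(b) and 3.3 give

$$\|(I-P_{\rm s})f\|^2\le4\beta^2\|(K+\beta)^{-1}f\|^2\lesssim\beta^2\|u\|^2+\beta\langle z,(H+\beta)^{-1}z\rangle .$$

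The first term has mean $O(k^{-r})$ by (3), because $r<2a$.

For fixed $f$ and unconditioned features, $z$ is centered with covariance

$$\frac{\langle u,Hu\rangle H+Hu\otimes Hu}M\preceq\frac2M\langle u,Hu\rangle H .$$

Also, $\mathbb E\langle u,Hu\rangle\le\sum_ii^{a-r-1}\lesssim1$. By (3), the second term has mean $O(\beta k/M)=O(\epsilon)$. Conditioning on an event of probability at least $1/2$ at most doubles this.

**The inherited bias.** Apply Lemma 3.3 first to the teacher and then to the student, both at level $\beta_{\rm w}$. This gives

$$I-P_{\rm w}\preceq c\beta_{\rm w}(H+\beta_{\rm w})^{-1}\preceq c'\beta_{\rm w}(K+\beta_{\rm w})^{-1}.$$

By Lemma A.1(c),

$$\|P_{\rm s}(I-P_{\rm w})P_{\rm s}\|_{\rm op}\lesssim\beta_{\rm w}\sup_{\mu\ge0}\frac{\mu}{(\mu+\beta)^2}\lesssim(k/m)^a .$$

Inequality (2) follows by factoring $I-P_{\rm w}$ into its square roots. It bounds the mean square by $O(k^am^{-2a})=O(\epsilon)$.

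**The inherited noise.** By Lemmas A.1(c) and 3.3, the third term has mean square $O(\mathbb E\operatorname{tr}P_{\rm s}^2/n)=O(k/n)=O(\epsilon)$.

**The student's noise.** Lemma A.1 gives $\mathbb E\|g-f\|^2\lesssim m^{-a}+m/n\lesssim k^{-a}$, using $m\le M$. Hence $\mathbb E\langle g,(I-P_{\rm s})g\rangle\lesssim k^{-a}$. The last term has mean square $O(k^{1-a}/n')=O(\epsilon)$.

**Cost.** The student stage costs $O(n'M)=O(k^{r+1}+k^{2(r+1-a)})=O(k^{r+2})$, including the teacher's predictions. Training the teacher costs $O(nm)=O(k^{r+1+(r+a)/(2a)})$. The latter bound dominates and equals the claimed cost. $\square$

### B.3 Proof of Theorem 5.1

The depth $\ell_0$ exists because $m_L\le2k$. For large $k$, the leaves have enough examples for SGD fits. There are polynomially many blocks in $k$, each of width at least $k$. Lemma 3.3 and a union bound give the probability claim, and Lemma A.3 gives the error bound.

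The leaves use $O(k^{r+1})$ labels and $O(k^{r+2})$ operations. An internal fit now uses $O(m_\ell^a)$ examples. Repeating the count in (4), depth $\ell$ costs

$$O\big((\ell-\ell_0+2)^4\,2^\ell m_\ell^{a+1}\big)=O\big((\ell-\ell_0+2)^4\,m_\ell/\epsilon\big).$$

These costs sum to $O(m_{\ell_0}/\epsilon)=O(k^{r+2})$.

The output has width $O(m_{\ell_0}^{1-a}/\epsilon)$. If $r\le2a$, then $\ell_0=0$ and the width is $O(\epsilon^{-1/a})$. Otherwise $m_{\ell_0}\asymp k^2$, and the width is $O(k^{r-2(a-1)})$. $\square$
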